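\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\arccot}{arccot}
\DeclareMathOperator{\arctanh}{arctanh}

\title{Stability of Planar Switched Systems:\\
a Short Proof for the Nondiagonalizable Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ and $B$ be real $2\times2$ Hurwitz matrices, with $A$ not
diagonalizable. Balde and Boscain determined, in terms of explicit
invariants, whether the system $\dot x=u(t)Ax+(1-u(t))Bx$, with arbitrary
measurable $u(t)\in\{0,1\}$, is uniformly asymptotically stable, only
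uniformly stable, or unbounded. We give a short self-contained proof of their
theorem, and correct one exceptional value of the growth factor printed in
their preprint.

The same argument applies whether the eigenvalues of $B$ are real, complex or
repeated. It uses one quadratic Lyapunov function, one averaged matrix, and
one half turn of the worst-trajectory, whose growth factor is read off from
Liouville's formula.
\end{abstract}

\noindent{\bf AMS:} 93D20, 37N35

\section{Introduction}

A planar linear switched system with two modes is an equation
\begin{equation}\label{sys}
\dot x(t)=u(t)Ax(t)+(1-u(t))Bx(t),\qquad x\in\R^2,
\end{equation}
in which the real matrices $A,B$ are given and the switching function
$u:[0,\infty[\,\to\{0,1\}$ is only known to be measurable. A \emph{trajectory}
is a locally absolutely continuous solution for some $u$. By linearity, the
usual notions of stability take the following form.

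\begin{definition}
The system \eqref{sys} is
\begin{itemize}
\item {\bf unbounded} if some trajectory tends to infinity;
\item {\bf uniformly stable} if there is $L$ such that $|x(t)|\le L|x(0)|$ for
all trajectories and all $t\ge0$;
\item {\bf globally uniformly asymptotically stable (GUAS)} if it is uniformly
stable and, for each $\eps>0$, there is $T>0$ such that
$|x(T)|\le\eps|x(0)|$ for all trajectories.
\end{itemize}
\end{definition}

Boscain \cite{B} classified these systems when $A$ and $B$ are diagonalizable
(see also \cite{MBC}). Balde and Boscain \cite[Theorem~3]{BB} treated the
remaining case, which is our subject:
\begin{description}
\item[(H)] $A$ and $B$ are Hurwitz (their eigenvalues have negative real
part), and $A$ is not diagonalizable over $\mathbb C$.
\end{description}
They also assume $[A,B]\ne0$, which we shall not need. Their proof
distinguishes four types of pairs, with subcases according to the position of
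the lines on which $Ax$ and $Bx$ are parallel. For the central fact, that a
single ``worst-trajectory'' decides stability, it refers to the arguments of
\cite{B}.

The simplest treatment known to us is that of Balde, Boscain and Mason
\cite{BBM}, which also covers diagonalizable pairs. It rests on the
Shorten--Narendra theorem on common quadratic Lyapunov functions \cite{SN} and
on the invariance of stability under convexification. Both the reduction to
the worst-trajectory and the computation of its growth factor $\RR$ are quoted
there from \cite{BB,B}. Criteria for other classes of planar systems are given
in \cite{F,HM,ML,SL}; to obtain the theorem from such a criterion one must
still evaluate it in terms of the invariants.

The proof below uses none of these results. The invariant $k$ of \cite{BB} is
compared with one threshold $k_+>0$, and three arguments suffice.
\begin{itemize}
\item If $|k|\le k_+$, an explicit quadratic form is nonincreasing along all
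trajectories.
\item If $k\ge k_+$, an explicit positive combination of $A$ and $B$ has
nonpositive determinant, and fast switching excludes GUAS.
\item If $k<0$ and $Ax$, $Bx$ are parallel on two distinct lines, one identity
for $\det(Ax,Bx)$ shows that the worst-trajectory rotates. Together with
Liouville's formula, the same identity gives $\RR$. A differentiation in polar
coordinates then compares every trajectory with the worst one.
\end{itemize}
The main saving is in the third item, where the identity replaces both the
case-by-case location of the eigenvectors and the three separate evaluations
of $\RR$. Moreover, no decay estimate is needed: GUAS always follows from
uniform stability of the pair $A+\eps I$, $B+\eps I$.

Several ingredients are borrowed. The invariants, the normal form (up to
rescaling a coordinate) and the worst-trajectory come from \cite{BB,B}. Our
quadratic form extends the one used in \cite{BB} for $k=k_+$, and the range
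$|k|<k_+$ is case S1 of \cite{BBM}. The compact form of the prefactor of $\RR$
is also from \cite{BBM}. The comparison in polar coordinates is a version of
Filippov's integral criterion \cite{F} and of the generalized first integrals
of \cite{HM,ML}. Fast switching and the shift by $\eps I$ are standard devices.

Section~\ref{s-normal} introduces the invariants and the normal form.
Section~\ref{s-main} states the theorem and reduces it to three propositions.
Section~\ref{s-parallel} contains the identity just mentioned. The first two
items above are proved in Section~\ref{s-general}, and the third in
Section~\ref{s-worst}.

\section{Basic Definitions and a Normal Form}\label{s-normal}

We assume {\bf (H)} throughout. Let $\delta=\Tr(B)^2-4\det B$, and let
$s\in\{-1,0,1\}$ be its sign. If $\delta\ne0$, we multiply both matrices by
$2/\sqrt{|\delta|}$, once and for all. This only changes the unit of time.

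\begin{definition}
After this normalization, set
\[
\eta=\tfrac12\Tr A,\qquad \rho=\tfrac12\Tr B,\qquad k=\Tr(AB)-2\eta\rho,
\qquad b=\sqrt{\det B}.
\]
\end{definition}
The numbers $\eta,\rho,k$ are the invariants of \cite[Definition~2]{BB}. Since
the matrices are Hurwitz, $\eta<0$, $\rho<0$ and $b^2=\rho^2-s>0$.

\begin{lemma}\label{l-normal}
If $k=0$, then $A$ and $B$ are upper triangular in a common real basis. If
$k\neq0$, there is a basis in which
\begin{equation}\label{nf}
A=\begin{pmatrix}\eta&k\\0&\eta\end{pmatrix},\qquad
B=\begin{pmatrix}\rho&s\\1&\rho\end{pmatrix}.
\end{equation}
\end{lemma}

\begin{proof}
Put $N=A-\eta I$ and $K=B-\rho I$. Then $N\ne0$, $N^2=0$, $K^2=sI$ and
$\Tr(NK)=k$. Let $e_1$ span $\ker N=\operatorname{im}N$, and let $e_2=Ke_1$.
Since $NK$ takes values in $\R e_1$, we have $Ne_2=NKe_1=ke_1$. If $k=0$, then
$e_2\in\R e_1$, so $e_1$ is a common eigenvector. Otherwise $(e_1,e_2)$ is the
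required basis.
\end{proof}

\begin{lemma}\label{l-shift}
Replacing $A,B$ by $A+\eps I,B+\eps I$ adds $\eps$ to $\eta$ and $\rho$, and
does not change $s$ or $k$. If the new system is uniformly stable for some
$\eps>0$, then \eqref{sys} is GUAS.
\end{lemma}

\begin{proof}
The matrices $N$ and $K$ do not change. The new trajectories are
$e^{\eps t}x(t)$, so their uniform stability gives
$|x(t)|\le Le^{-\eps t}|x(0)|$.
\end{proof}

\section{Main Result}\label{s-main}

Set
\begin{equation}\label{Delta}
\Delta=k^2-4\eta\rho k+4s\eta^2=(2\eta\rho-k)^2-4\eta^2b^2 .
\end{equation}
When $k<0<\Delta$, put $m=k\rho-2s\eta$ and
\[
\theta=\begin{cases}
\arccot(m/\sqrt\Delta)\in\,]0,\pi[&\text{if }s=-1,\\
\sqrt\Delta/m&\text{if }s=0,\\
\arctanh(\sqrt\Delta/m)&\text{if }s=1,
\end{cases}
\]
\begin{equation}\label{R}
\RR=\frac{2\eta\rho-k+\sqrt\Delta}{2|\eta|b}\,
\exp\Big(\frac{\sqrt\Delta}{k}+\rho\theta\Big).
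\end{equation}
For $s\ge0$ we have $m>0$ and $m^2-s\Delta=k^2b^2>0$. Thus $\theta$ and $\RR$
are well defined, and they are continuous in $(\eta,\rho)$.

\begin{theorem}[Balde, Boscain]\label{t-main}
Under {\bf (H)}, the system \eqref{sys} behaves as follows.
\begin{description}
\item[A.] For $\Delta<0$ it is GUAS.
\item[B1.] For $\Delta>0$ and $k>2\eta\rho$ it is unbounded.
\item[B2.] For $\Delta>0$ and $k<2\eta\rho$:
\begin{itemize}
\item if $k\ge0$, it is GUAS;
\item if $k<0$, it is GUAS when $\RR<1$, uniformly stable but not GUAS when
$\RR=1$, and unbounded when $\RR>1$.
\end{itemize}
\item[C1.] For $\Delta=0$ and $k>2\eta\rho$ it is uniformly stable but not
GUAS.
\item[C2.] For $\Delta=0$ and $k<2\eta\rho$ it is GUAS.
\end{description}
\end{theorem}

To organize the proof, put $k_\pm=2\eta\rho\pm2|\eta|b$. Then
\[
\Delta=(k-k_-)(k-k_+),\qquad -k_+<k_-<2\eta\rho<k_+ .
\]
In cases {\bf A} and {\bf C2}, and in case {\bf B2} with $k\ge0$, we therefore
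have $|k|<k_+$, and Proposition~\ref{p-quad} applies. Case {\bf C1} is $k=k_+$
and case {\bf B1} is $k>k_+$; they follow from Propositions~\ref{p-quad}
and~\ref{p-inverse}. What is left is $k<0<\Delta$, which is
Proposition~\ref{p-worst}.

\begin{remark}
This remark, which the proof does not use, compares our statement with the
arXiv version of \cite{BB}. There too $\RR$ is defined only for $k<0$, and
case {\bf B2} with $k>0$ is shown to be GUAS in Section~6.2. The arctangent
defining $\theta_{-1}$ there is a travel time, and must be taken in $]0,\pi[$.

Write $w=\sqrt\Delta$ and $c=k\rho-s\eta$, so that $k^2-w^2=4\eta c$. For
$c\ne0$, the factor in front of the exponential in \cite[(22)]{BB} is
\[
\left|\frac{w-k}{w+k}\cdot\frac{2\rho c-s(k+w)}{2bc}\right| .
\]
It equals the one in \eqref{R} because, with $p=\rho(w-k)+2s\eta$,
\[
(w-k)\big(2\rho c-s(k+w)\big)=2cp,\qquad (w+k)(2\eta\rho-k+w)=2\eta p .
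\]

For $c=0$, the printed factor $2|\eta|/\sqrt{k^2+\eta^2}$ must be corrected to
$\sqrt{k^2+\eta^2}/|\eta|$, which is what \eqref{R} gives. For example, take
\eqref{nf} with $s=k=-1$ and $\eta=\rho=-1/10$. The printed value of $\RR$ is
less than $1$. However, $e^{\pi B/2}e^{10A}$ has trace
$-10e^{-1-\pi/20}<-2$ and determinant in $]0,1[$, so it has an eigenvalue
less than $-1$ and the system is unbounded.
\end{remark}

\section{The set where $Ax$ and $Bx$ are parallel}\label{s-parallel}

In this section $k<0<\Delta$, and we use the normal form \eqref{nf}. For a
matrix $X$, let $q_X(x)=\det(x,Xx)$. The angular velocity of the field $Xx$ is
$q_X(x)/|x|^2$. We have $q_A(x)=-kx_2^2$, $q_B(x)=x_1^2-sx_2^2$, and
\begin{equation}\label{key}
Q(x):=\det(Ax,Bx)=\eta\,q_B(x)+kx_2(x_1+\rho x_2).
\end{equation}
Thus $Q=\eta x_1^2+kx_1x_2+(k\rho-s\eta)x_2^2$ has discriminant $\Delta$. It
vanishes on the two lines spanned by
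\[
v_\pm=(z_\pm,1),\qquad z_\pm=\frac{-k\pm\sqrt\Delta}{2\eta},\qquad z_+<z_- .
\]
Going counterclockwise, $Q$ is positive between $v_-$ and $v_+$, and negative
between $v_+$ and $-v_-$. Setting $x=v_\pm$ in \eqref{key} gives
\begin{equation}\label{qv}
q_B(v_\pm)=-\frac{k}{2\eta^2}\big(2\eta\rho-k\pm\sqrt\Delta\big).
\end{equation}

\begin{lemma}\label{l-rot}
Let $k<0<\Delta$ and $x\ne0$. If $Q(x)\ge0$, then $q_A(x)>0$. If $Q(x)\le0$,
then $q_B(x)>0$.
\end{lemma}

\begin{proof}
If $q_A(x)\le0$, then $x_2=0$ and $Q(x)=\eta x_1^2<0$. If $q_B(x)\le0$, then
$x_2\neq0$ and $x_1^2\le sx_2^2<\rho^2x_2^2$. Hence $x_2(x_1+\rho x_2)<0$, and
$Q(x)>0$ by \eqref{key}.
\end{proof}

\section{Stability Conditions for $k\ge-k_+$}\label{s-general}

Put $\beta=b-\rho>0$. Then $k_+=2|\eta|\beta$, and $b^2=\rho^2-s$ gives
\[
\beta^2+s=-2\rho\beta,\qquad \beta^2-s=2b\beta .
\]

\subsection{A quadratic Lyapunov function}

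\begin{proposition}\label{p-quad}
The system is uniformly stable if $|k|\le k_+$, and GUAS if $|k|<k_+$.
\end{proposition}

\begin{proof}
If $k=0$, both matrices are upper triangular with negative diagonal. Shrinking
the second basis vector makes their off-diagonal entries so small that
$x_1^2+x_2^2$ decreases along both fields. If $0<|k|\le k_+$, use \eqref{nf}
and let $V(x)=x_1^2+\beta^2x_2^2$. Then
\[
\nabla V\cdot Ax=2\eta V+2kx_1x_2\le\frac{|k|-k_+}{\beta}\,V\le0,\qquad
\nabla V\cdot Bx=2\rho(x_1-\beta x_2)^2\le0 .
\]
This proves uniform stability. The conditions {\bf (H)} and $|k|<k_+$ persist
under a small shift, so Lemma~\ref{l-shift} gives the second assertion.
\end{proof}

\subsection{Fast switching}

\begin{proposition}\label{p-inverse}
The system is unbounded if $k>k_+$, and it is not GUAS if $k=k_+$.
\end{proposition}

\begin{proof}
Let $M=bA+|\eta|B$. By \eqref{nf},
\[
\det M=\eta^2(\beta^2-s)+\eta bk=|\eta|b\,(k_+-k).
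\]
For $h>0$, the matrix $P(h)=e^{hbA}e^{h|\eta|B}=I+hM+O(h^2)$ is a transition
matrix of \eqref{sys} over the time $(b+|\eta|)h$.

If $k>k_+$, then $\det(P(h)-I)=h^2\det M+O(h^3)<0$ for small $h$. So $P(h)$
has a real eigenvalue greater than $1$, and periodic switching sends a
corresponding eigenvector to infinity.

If $k=k_+$, choose $x_0\ne0$ with $Mx_0=0$. For every $h>0$ we have
$P(h/n)^nx_0\to e^{hM}x_0=x_0$ as $n\to\infty$. Thus, at any prescribed time,
trajectories starting from $x_0$ can be arbitrarily close to $x_0$. This
excludes GUAS.
\end{proof}

\section{The worst-trajectory}\label{s-worst}

We return to the case $k<0<\Delta$ and to the notation of
Section~\ref{s-parallel}. Define
\[
F(x)=\begin{cases}Ax&\text{if }Q(x)>0,\\ Bx&\text{if }Q(x)\le0.\end{cases}
\]
By Lemma~\ref{l-rot} and the definition of $Q$, for every $x\ne0$,
\begin{equation}\label{signs}
\det(x,F(x))>0,\qquad \det(Ax,F(x))\le0,\qquad\det(Bx,F(x))\le0 .
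\end{equation}

\subsection{One half turn}

\begin{lemma}\label{l-half}
Let $k<0<\Delta$. There is an arc of trajectory $\gamma$, with
$\dot\gamma=F(\gamma)$ almost everywhere, that goes from $v_-$ to $-\RR v_-$
while its polar angle increases by $\pi$.
\end{lemma}

\begin{proof}
The curve $e^{tA}v_-=e^{\eta t}(z_-+kt,1)$ crosses the sector between $v_-$
and $v_+$, and reaches $e^{\sqrt\Delta/k}v_+$ at time $\sqrt\Delta/(\eta k)$.
From there follow $B$. By Lemma~\ref{l-rot}, the angular velocity has a
positive lower bound on the closed sector between $v_+$ and $-v_-$. So this
sector is crossed in a finite time $\tau$, and
\begin{equation}\label{half}
e^{\sqrt\Delta/k}\,e^{\tau B}v_+=-\lambda v_-\qquad\text{for some }\lambda>0 .
\end{equation}

To find $\tau$, recall that $K=B-\rho I$ satisfies $K^2=sI$. Hence
$e^{tK}=C(t)I+S(t)K$, where $(C,S)$ is $(\cos t,\sin t)$, $(1,t)$ or
$(\cosh t,\sinh t)$ for $s=-1,0,1$. The time $\tau$ is the first positive zero
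of
\[
\det(e^{tK}v_+,v_-)=(z_+-z_-)\,C(t)+(s-z_+z_-)\,S(t)
=\frac{\sqrt\Delta\,C(t)-m\,S(t)}{\eta},
\]
so $\tau=\theta$.

To find $\lambda$, use Liouville's formula:
\[
q_B(e^{tB}x)=\det(e^{tB}x,e^{tB}Bx)=e^{2\rho t}q_B(x).
\]
Applying $q_B$ to \eqref{half}, and using \eqref{qv} and \eqref{Delta}, we get
\[
\lambda^2=e^{2\sqrt\Delta/k+2\rho\theta}\,
\frac{2\eta\rho-k+\sqrt\Delta}{2\eta\rho-k-\sqrt\Delta}=\RR^2.\qedhere
\]
\end{proof}

\subsection{Comparison with the other trajectories}

\begin{proposition}\label{p-worst}
Let $k<0<\Delta$. The system is GUAS if $\RR<1$, uniformly stable but not GUAS
if $\RR=1$, and unbounded if $\RR>1$.
\end{proposition}

\begin{proof}
Repeat the switching of Lemma~\ref{l-half} periodically. The resulting
trajectory is multiplied by $-\RR$ over each period. So the system is
unbounded if $\RR>1$, and not GUAS if $\RR=1$. It remains to prove that
$\RR\le1$ implies uniform stability. Lemma~\ref{l-shift} then gives GUAS for
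$\RR<1$, because the conditions {\bf (H)}, $k<0<\Delta$ and $\RR<1$ persist
under a small shift.

Write $x=r(\cos\ph,\sin\ph)$ and set
\[
f(\ph)=\frac{x\cdot F(x)}{\det(x,F(x))}.
\]
This does not depend on $r$ and has period $\pi$. It is continuous, since $Ax$
and $Bx$ are parallel where $F$ jumps. Along a nonzero trajectory choose
$\ph(t)\in\R$ continuously. Then $\dot r/r=x\cdot\dot x/r^2$ and
$\dot\ph=\det(x,\dot x)/r^2$, so that almost everywhere
\begin{equation}\label{compare}
\frac{\dot r}{r}-f(\ph)\,\dot\ph
=\frac{\det(\dot x,F(x))}{\det(x,F(x))}\le0 .
\end{equation}
The equality is invariant under rotations and is immediate for $x=(r,0)$; the
inequality is \eqref{signs}. Along $\gamma$ the quantity \eqref{compare}
vanishes, and therefore $\int_0^\pi f=\log\RR$.

By Lemma~\ref{l-rot}, both $q_A$ and $q_B$ are positive near $\pm v_-$. Hence
no trajectory can cross the line $\R v_-$ clockwise, and
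$\ph(t)\ge\ph(0)-\pi$ for all $t\geq0$. We can thus write
$\ph(t)-\ph(0)=n\pi+\psi$, with an integer $n\ge0$ and $|\psi|\le\pi$. If
$\RR\le1$, integrating \eqref{compare} gives
\[
\log\frac{r(t)}{r(0)}\le\int_{\ph(0)}^{\ph(t)}f
\le n\log\RR+\int_0^\pi|f|\le\int_0^\pi|f| .
\]
This is uniform stability, and the proof of Theorem~\ref{t-main} is complete.
\end{proof}

\end{document}
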